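# Collaborative Safety in Networked Systems: A Counterexample, and a Short Convergence Proof for a Modified Algorithm with Concave Capabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butler and Paré state that their decentralized collaboration algorithm finds a safe control action whenever one exists, provided the input sets are closed and convex and the neighbors' constraints are weakly non-interfering. We show that this statement is false, so it has no proof at full strength: on a strictly feasible three-node linear network, the algorithm repeats one unsafe compromise forever. We then modify the algorithm and derive its convergence from a single inequality. The corrected theorem drops weak non-interference, but assumes that each node's safety condition is concave in its own input. Convergence is finite when a strictly safe action exists. We also prove that the original algorithm terminates correctly if, in addition to its stated hypotheses, each node has an action that is best for itself and all of its neighbors and prefers that action in ties. The results are applied to a networked susceptible-infected-susceptible (SIS) model.

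**Keywords:** Networked control · Control barrier functions · Decentralized algorithms · Convex feasibility

## 1 Introduction

When the dynamics of agents are coupled, an agent with limited actuation may be able to stay safe only with help from its neighbors. High-order barrier functions [1] express this dependence as one inequality per node. A decentralized controller must then solve these inequalities through local communication.

Butler and Paré [2] proposed a negotiation for this purpose. Each node divides its safety deficit among its neighbors, who grant or reduce the requests. Their main result, [2, Theorem 2], asserts that the negotiation succeeds whenever success is possible, under hypotheses recalled in Section 2.4. Our references are to the arXiv text with the title given in [2]. We have not examined the later journal version [3] and make no claim about it.

Later work treats related problems. Butler, Leung and Paré [4] study convergence time for formations with a tree network and one obstacle per agent. Butler, Tan, Ames and Egerstedt [5] count each node among its own neighbors, as we will, and replace the negotiation by the optimization flow of [6]. Their guarantee assumes that the local programs remain feasible. Sah and Keshavan [7] show that prescribed divisions of responsibility can make local programs infeasible, and they compute a division centrally.

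Our tools come from convex feasibility. Convergence proofs that track the distance to a solution are classical [8], and projection methods have been distributed over networks [9, 10]. Finite termination by a slowly vanishing overshoot is also known [11–14]. We claim no novelty for these techniques, although we prove what we need of them.

**The theorem of [2] cannot be proved as stated, and we do not prove it.** We establish the following instead.

- Theorem 1 gives a counterexample satisfying all of its hypotheses. We know of no earlier one.
- Theorem 2 gives a short convergence proof for a modified algorithm, with concavity in each node's own input in place of weak non-interference. Convergence is asymptotic in general and finite under strict feasibility.
- Proposition 1 gives finite termination of the unmodified algorithm when each node also has a common best action and prefers it in ties.
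- Proposition 2 removes concavity for bounded scalar inputs with nonnegative influence on neighbors, using a different iteration that converges asymptotically.

## 2 Preliminaries

This section fixes the model and states the claim under examination.

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$. The set $\mathcal N_i^+$ contains the other nodes that influence node $i$, and $\mathcal N_i^-$ contains the other nodes that $i$ influences. Put $\mathcal J_i=\mathcal N_i^+\cup\{i\}$. Class-$\mathcal K$ functions are taken to be continuous and strictly increasing on all of $\mathbb R$, with value zero at zero.

### 2.2 Network Model

Node $i\in[n]$ evolves by
$$\dot x_i=f_i(x_i,x_{\mathcal N_i^+})+g_i(x_i)u_i,\qquad u_i\in\mathcal U_i\subset\mathbb R^{M_i},$$
with data smooth enough for the derivatives below. An *action* is a point of $\mathcal U=\prod_i\mathcal U_i$. The two assumptions of [2] are in force throughout.

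**Assumption 1.** Input rates are modeled by $\dot u_i=d(u_i)$ with $d$ locally Lipschitz.

**Assumption 2.** Every $\mathcal U_i$ is nonempty, closed and convex.

### 2.3 Safety Definitions

Node $i$ wishes to maintain $h_i(x_i)\ge0$. For class-$\mathcal K$ functions $\eta_i,\kappa_i$, with $\eta_i$ continuously differentiable, set
$$\psi_i^1=\dot h_i+\eta_i(h_i),\qquad \psi_i^2=\dot\psi_i^1+\kappa_i(\psi_i^1).$$
At a fixed state, the chain rule gives
$$\psi_i^2(u)=c_i(u_i)+\sum_{j\in\mathcal N_i^+}a_{ij}u_j, \tag{1}$$
where $a_{ij}=\mathcal L_{g_j}\mathcal L_{f_i}h_i$ is a row vector of Lie derivatives. The *capability* $c_i$ is the continuous function
$$c_i(v)=v^\top(\mathcal L_{g_i}^2h_i)v+(\mathcal L_{g_i}h_i)\,d(v)+\kappa_i(\psi_i^1(v))+(\text{an affine function of }v). \tag{2}$$

**Definition 1.** An action $u$ is *safe* if $\psi_i^2(u)\ge0$ for all $i$, and *strictly safe* if all these inequalities are strict. A state with no safe action is *terminally infeasible*.

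**Definition 2.** The constraints are *weakly non-interfering* if each node $i$ has a vector $e_i\in\mathbb R^{M_i}$ with $a_{ki}e_i>0$ for all $k\in\mathcal N_i^-$.

### 2.4 Problem Statement

At a fixed state, the nodes must find a safe action by exchanging messages with their neighbors. The procedure of [2] is restated below as Algorithm A.

**Claim** ([2, Theorem 2]). *Under Assumptions 1 and 2 and weak non-interference, Algorithm A returns at least one safe action at every state that is not terminally infeasible.*

## 3 Safety in Coupled Systems

Definition 1 is motivated by a standard argument [1]. Suppose an absolutely continuous function $w$ satisfies $\dot w\ge-\alpha(w)$ almost everywhere, with $\alpha$ of class $\mathcal K$. Then $w$ increases on any interval where it is negative, so $w(0)\ge0$ forces $w\ge0$. Apply this first to $\psi_i^1$ and then to $h_i$. If both start nonnegative and are absolutely continuous along a trajectory on which $\psi_i^2\ge0$, both stay nonnegative.

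Our convergence results, like the Claim, concern one fixed state. The next lemma lets us build examples by specifying only the inequalities at that state.

**Lemma 1.** *For each $i$, let $\ell_i$ be an affine function of $(u_j)_{j\in\mathcal J_i}$. Suppose $u^\circ\in\mathcal U$ satisfies $\ell_i(u^\circ)=1$ for all $i$. Then there are a networked system satisfying Assumption 1 and a state at which $h_i=\psi_i^1=1$ and $\psi_i^2=\ell_i$ for all $i$. This state is an equilibrium under $u^\circ$.*

*Proof.* Take $x_i=(p_i,q_i)\in\mathbb R\times\mathbb R^{M_i}$ and
$$\dot p_i=-p_i+\ell_i(q),\qquad \dot q_i=u_i-u_i^\circ,\qquad h_i=p_i, \tag{3}$$
with $\eta_i=\kappa_i=\mathrm{id}$ and $d=0$. Then $\psi_i^1=\ell_i(q)$ and $\psi_i^2=\ell_i(u)-1+\ell_i(q)$. Choose the state with $q=u^\circ$ and all $p_i=1$. ∎

Since $\mathcal L_{g_i}h_i=0$ in (3), the choice of $d$ has no effect on $\psi_i^2$.

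## 4 Collaborative Safety

We describe the original algorithm and its modification, show that the first can fail, and then prove the convergence results.

### 4.1 Algorithm Construction

In both algorithms, node $i$ sends node $j$ a scalar *request* $r_{ij}$. Node $j$ answers with a *pledge* $y_{ij}$, which is a promise that $a_{ij}u_j\ge y_{ij}$. The request is *cut* if $y_{ij}<r_{ij}$. In the notation of [2], $y_{ij}=-\bar c_{ij}$, $r_{ij}=-\bar c_{ij}-\delta_{ij}$, and the size of the cut is $\varepsilon_{ij}$.

**Algorithm A** ([2, Algorithms 1–3], at node $i$). Start with zero pledges and $\overline{\mathcal U}_i=\mathcal U_i$. In each iteration, compute $\bar c_i=\max_{\overline{\mathcal U}_i}c_i$, declare all of $\mathcal N_i^+$ *free*, and repeat the following pass.

1. Compute $\delta_i=\bar c_i+\sum_{j\in\mathcal N_i^+}y_{ij}$. From each free $j$, request
$$r_{ij}=y_{ij}-\delta_i\frac{\|a_{ij}\|_1}{\sum_{l\text{ free}}\|a_{il}\|_1}.$$
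For the other neighbors, $r_{ij}=y_{ij}$.
2. Form $P_i=\{v: a_{ki}v\ge r_{ki}\text{ for all }k\in\mathcal N_i^-\}$. If $P_i$ meets $\mathcal U_i$, set $\overline{\mathcal U}_i=\mathcal U_i\cap P_i$ and $y_{ki}=r_{ki}$. Otherwise, choose $\bar u_i\in\mathcal U_i$ closest to $P_i$, and set $\overline{\mathcal U}_i=\{\bar u_i\}$ and $y_{ki}=\min(r_{ki},a_{ki}\bar u_i)$.
3. Any neighbor that cut a request of $i$ ceases to be free.

The iteration ends when no incoming neighbor is free, or when no request sent or received by $i$ was cut in the last pass. The node then stops if its last $\delta_i$ is nonnegative, and otherwise begins another iteration. Its output is $\overline{\mathcal U}_i$.

We take passes to be synchronous. A node that has stopped asks only for its existing pledges and keeps answering requests. This convention plays no role in Theorem 1, where all nodes take the same branches and none stops.

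The modification makes three changes. A node pledges to itself, so its own safety enters its compromises. Compromises are measured with the same weights that divide the requests. Finally, only nodes in deficit raise their requests, and they ask for slightly more than they lack.

Write $\phi_{ii}=c_i$ and $\phi_{ij}(v)=a_{ij}v$ for $j\in\mathcal N_i^+$, so that (1) becomes
$$\psi_i^2(u)=\sum_{j\in\mathcal J_i}\phi_{ij}(u_j).$$
Fix any weights $\theta_{ij}>0$ with $\sum_{j\in\mathcal J_i}\theta_{ij}=1$, for instance $\theta_{ij}=1/|\mathcal J_i|$.

**Algorithm B.** Start with any $u\in\mathcal U$ and with $y_{ij}=\phi_{ij}(u_j)$ for $j\in\mathcal J_i$. Round $\tau=1,2,\dots$ has two steps.

1. *Request.* Node $i$ computes $\delta_i=\sum_{j\in\mathcal J_i}y_{ij}$. It sets $s_i=1/\tau-\delta_i$ if $\delta_i<0$, and $s_i=0$ otherwise. It requests $r_{ij}=y_{ij}+\theta_{ij}s_i$ from each $j\in\mathcal J_i$.
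2. *Coordinate.* Node $j$ replaces its input and pledges by the solution $(v,y')$ of
$$\min\ \|v-u_j\|^2+\sum_{i}\frac{(y'_{ij}-r_{ij})^2}{\theta_{ij}}\quad\text{subject to}\quad v\in\mathcal U_j,\quad y'_{ij}\le\phi_{ij}(v),$$
where $i$ ranges over $\mathcal N_j^-\cup\{j\}$.

The control set of node $j$ consists of the inputs that honor its pledges:
$$\overline{\mathcal U}_j=\{v\in\mathcal U_j:\phi_{ij}(v)\ge y_{ij}\text{ for all }i\in\mathcal N_j^-\cup\{j\}\}. \tag{4}$$
A round sends one scalar in each direction along each edge, as a pass of Algorithm A does.

### 4.2 Failure of the Original Algorithm

**Theorem 1.** *The Claim is false. There is a three-node system, with a state satisfying all its hypotheses, at which no node of Algorithm A ever stops. After every pass, $\prod_i\overline{\mathcal U}_i$ consists of the same single action, which violates every node's safety condition. In this example the input sets are compact, the capabilities are constant, and a strictly safe action exists.*

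*Proof.* Read indices modulo 3, and let superscripts on inputs denote coordinates. Take
$$\mathcal U_i=\{v\in\mathbb R^2: v^1\ge0,\ v^2\ge0,\ v^1+v^2\le1\},\qquad \ell_i(u)=5u_{i+1}^1+u_{i-1}^2-4.$$
The action with all $u_i^\circ=(1,0)$ has $\ell_i(u^\circ)=1$. Lemma 1 therefore supplies a system and a state with $\psi_i^2=\ell_i$, at which $u^\circ$ is strictly safe. Here $c_i\equiv-4$. Each node receives requests along $(5,0)$ and $(0,1)$, so $e_i=(1,1)$ verifies weak non-interference.

In the first pass, $\delta_i=-4$ is divided in the ratio $5:1$. Thus
$$(r_{i,i+1},r_{i,i-1})=\left(\tfrac{10}3,\tfrac23\right),\qquad P_i=\left\{v:v^1\ge\tfrac23,\ v^2\ge\tfrac23\right\}.$$
For $w\in P_i$ and $v\in\mathcal U_i$, the coordinates of $w-v$ sum to at least $\frac13$. The unique shortest vector with this property is $(\frac16,\frac16)$, and it occurs exactly for $w=(\frac23,\frac23)$ and $v=(\frac12,\frac12)$. Hence
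$$\overline{\mathcal U}_i=\left\{\left(\tfrac12,\tfrac12\right)\right\},\qquad (y_{i,i+1},y_{i,i-1})=\left(\tfrac52,\tfrac12\right).$$
Both requests are cut, so the iteration ends with $\delta_i<0$.

In the next iteration, $\delta_i=-4+\frac52+\frac12=-1$. The requests are
$$\left(\tfrac52+\tfrac56,\ \tfrac12+\tfrac16\right)=\left(\tfrac{10}3,\tfrac23\right),$$
exactly as before. The answers are therefore the same, and this iteration repeats forever. At the only remaining action, $\psi_i^2=-1$ for every $i$. ∎

The last step of the proof in [2] infers convergence to a safe action from feasibility and the monotonicity $\delta_{ki}^{\tau}\le\delta_{ki}^{\tau+1}\le0$. The example has both properties, but the increments stay at $-\frac56$ and $-\frac16$.

Stopping the negotiation early does not rescue the example. If all $\psi_i^1$ equal some $\sigma\le1$, then $c_i\equiv\sigma-5$, and the same calculation selects $(\frac12,\frac12)$ after any positive number of passes. Under that input, (3) gives $\psi_i^1(t)=1-2t$ and $h_i(t)=3-2t-2e^{-t}$. Every node is outside its safe set at $t=\frac32$, although $u^\circ$ would have kept $h_i=1$ forever.

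A second failure occurs even with scalar inputs, because step 2 of Algorithm A ignores the answering node's own needs.

**Example 1.** Let $\mathcal U_i=[0,8]$, $\mathcal N_1^+=\{2,3\}$ and $\mathcal N_2^+=\mathcal N_3^+=\emptyset$. Apply Lemma 1 with
$$\ell_1=u_2+u_3-8,\qquad \ell_2=2-u_2,\qquad \ell_3=1,\qquad u^\circ=(0,1,8).$$
All hypotheses of the Claim hold. Node 1 requests 4 from each neighbor, both accept, and the requests never change. Thus $\overline{\mathcal U}_2=[4,8]$, on which $\psi_2^2\le-2$.

### 4.3 Algorithm Convergence

We replace weak non-interference by the following condition.

**Assumption 3.** Every $c_i$ is concave on $\mathcal U_i$.

By (2), this holds whenever $\mathcal L_{g_i}h_i\equiv0$, as in both examples above. It also holds when $\kappa_i$ is linear, $d$ is affine, and the quadratic form $\mathcal L_{g_i}^2h_i$ is negative semidefinite.

**Theorem 2.** *Let Assumptions 1–3 hold at a state that is not terminally infeasible. Then the inputs and pledges of Algorithm B converge. The sets (4) defined by the limiting pledges contain the limiting inputs, and every action in their product is safe. If a strictly safe action exists, the limit is reached after finitely many rounds.*

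*Proof.* Give the pairs $z=(u,y)$ the Euclidean norm
$$\|z\|^2=\sum_j\|u_j\|^2+\sum_i\sum_{j\in\mathcal J_i}\frac{y_{ij}^2}{\theta_{ij}}.$$
The set $K=\{z:u\in\mathcal U,\ y_{ij}\le\phi_{ij}(u_j)\text{ for all }i\text{ and }j\in\mathcal J_i\}$ is closed and convex. Its constraints and the squared norm separate over $j$, so the coordination step is the projection of $(u,r)$ onto $K$. That step therefore does not increase the distance to any point of $K$.

Let $S$ be the set of points of $K$ with $\delta_i=\sum_jy_{ij}\ge0$ for all $i$. At a point of $S$ we have $u_j\in\overline{\mathcal U}_j$, and every $v\in\prod_j\overline{\mathcal U}_j$ satisfies $\psi_i^2(v)\ge\delta_i\ge0$. So it suffices to prove convergence to a point of $S$. This set is nonempty: a safe action $u^*$ gives a point $z^*\in S$ with $y_{ij}^*=\phi_{ij}(u_j^*)$ and $\delta_i^*=\psi_i^2(u^*)$.

Fix any $z^*\in S$. If $\delta_i<0$, then $s_i+\delta_i=1/\tau$, and the requests of node $i$ change the squared distance to $z^*$ by
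$$\sum_{j\in\mathcal J_i}\left[\theta_{ij}s_i^2+2s_i(y_{ij}-y_{ij}^*)\right]=s_i^2+2s_i(\delta_i-\delta_i^*)=\frac1{\tau^2}-\delta_i^2-2s_i\delta_i^*.$$
The requests of the other nodes change nothing. Let $z^\tau$ be the iterate at the start of round $\tau$. Since $s_i\ge1/\tau$ for each node in deficit,
$$\|z^{\tau+1}-z^*\|^2\le\|z^\tau-z^*\|^2+\frac n{\tau^2}-\sum_{i:\,\delta_i^\tau<0}\left((\delta_i^\tau)^2+\frac{2\delta_i^*}{\tau}\right). \tag{5}$$

Because $\sum\tau^{-2}<\infty$, summing (5) shows that the iterates are bounded and that the subtracted terms have a finite total. In particular $\min(\delta_i^\tau,0)\to0$, so some subsequence converges to a point $z^\infty\in S$. Taking $z^*=z^\infty$ in (5) gives
$$\sup_{\tau\ge m}\|z^\tau-z^\infty\|^2\le\|z^m-z^\infty\|^2+n\sum_{\tau\ge m}\tau^{-2}.$$
The right side tends to zero along the subsequence. Hence the whole sequence converges.

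If a strictly safe action exists, choose $z^*$ with every $\delta_i^*>0$. Since $\sum1/\tau=\infty$, the subtracted terms can have a finite total only if some round has no deficit. The iterate then lies in $S$ and never changes again. ∎

The proof uses neither boundedness of the input sets nor any description of their boundaries. The algorithm does not need to know the safety margin.

Algorithm A itself is correct when no node has to trade one constraint against another.

**Proposition 1.** *In addition to the hypotheses of the Claim, suppose each node $j$ has an input $u_j^\star\in\mathcal U_j$ that simultaneously maximizes $c_j$ and all the functions $v\mapsto a_{ij}v$, $i\in\mathcal N_j^-$, over $\mathcal U_j$. Suppose ties for the closest point are resolved in favor of $u_j^\star$. Then all nodes of Algorithm A stop within $1+\max_i|\mathcal N_i^+|$ passes, and $u^\star$ is a safe action in $\prod_j\overline{\mathcal U}_j$.*

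*Proof.* The action $u^\star$ maximizes every $\psi_i^2$, so it is safe. Weak non-interference makes the weights $\|a_{ij}\|_1$ positive and places a large multiple of $e_j$ in $P_j$. For any $v\in\mathcal U_j$, translation by $u_j^\star-v$ maps $P_j$ into itself. Hence $u_j^\star$ is a closest point of $\mathcal U_j$ to $P_j$. In both branches of step 2 it follows that
$$u_j^\star\in\overline{\mathcal U}_j,\qquad y_{ij}=\min(r_{ij},a_{ij}u_j^\star).$$
In particular, $\bar c_j=c_j(u_j^\star)$ throughout.

A node with no incoming neighbors has $\delta_i=\psi_i^2(u^\star)\ge0$ and stops after one pass. For any other node $i$, the requests sum to $-\bar c_i$. A neighbor that cuts a request pledges $a_{ij}u_j^\star$ and makes no further cut in that iteration. The neighbors cannot all cease to be free, since after such a pass
$$\psi_i^2(u^\star)=\bar c_i+\sum_jy_{ij}<\bar c_i+\sum_jr_{ij}=0.$$
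Thus the first iteration of $i$ continues until a pass cuts none of its requests, which happens within $|\mathcal N_i^+|$ passes. From then on $\delta_i=0$, and its requests are unchanged and granted. In pass $1+\max_i|\mathcal N_i^+|$ there are no cuts and no deficits, so every remaining node stops. ∎

Both parts of the maximization hypothesis matter. In Theorem 1 no input is best for both neighbors. In Example 1 the input that is best for the neighbor is not best for the node itself.

## 5 Application: Networked SIS

The epidemic model considered in [2] is
$$\dot x_i=f_i(x)-x_iu_i,\qquad f_i(x)=-\gamma_ix_i+(1-x_i)\sum_j\beta_{ij}x_j,$$
with $x\in[0,1]^n$, $\beta_{ij}\ge0$, compact intervals $\mathcal U_i$, barriers $h_i=\bar x_i-x_i$, and linear $\eta_i,\kappa_i$. Differentiating $\psi_i^1=-f_i+x_iu_i+\eta_i(h_i)$ gives
$$a_{ij}=(1-x_i)\beta_{ij}x_j\ge0,\qquad c_i(v)=-x_iv^2+x_id(v)+(\text{an affine function of }v).$$

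If $d$ is affine, as it is for a held input or a backward difference, then $c_i$ is concave. Theorem 2 then applies at every state admitting a safe action, including states where some $a_{ij}$ vanish.

For general $d$, the signs of the $a_{ij}$ can replace concavity. The argument is the usual descent to a greatest fixed point, familiar from max-closed constraints [15].

**Proposition 2.** *Suppose every $\mathcal U_i$ is a compact interval, every $a_{ij}\ge0$, and a safe action exists. Starting from $u_i^0=\max\mathcal U_i$, the iteration*
$$u_i^{\tau+1}=\max\Big\{v\in\mathcal U_i:\ v\le u_i^\tau,\ \ c_i(v)+\sum_{j\in\mathcal N_i^+}a_{ij}u_j^\tau\ge0\Big\}$$
*is well defined and converges to a safe action.*

*Proof.* Let $u^*$ be safe. If $u^\tau\ge u^*$ coordinatewise, the displayed set is compact and contains $u_i^*$, so $u^{\tau+1}$ exists and $u^{\tau+1}\ge u^*$. By induction, the sequence is nonincreasing and bounded below, and hence converges in $\mathcal U$. Passing to the limit in $c_i(u_i^{\tau+1})+\sum_ja_{ij}u_j^\tau\ge0$ shows that the limit is safe. ∎

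For scalar inputs, weak non-interference gives $a_{ij}>0$ after reversing the signs of suitable inputs. Proposition 2 therefore applies to every instance of the Claim with bounded scalar inputs.

## 6 Conclusion

Feasibility and weak non-interference do not ensure that the algorithm of [2] finds a safe action. For concave capabilities, a modified negotiation converges by the single inequality (5), and it terminates under strict feasibility. The original algorithm is correct under the added hypotheses of Proposition 1, and bounded, weakly non-interfering scalar inputs admit a monotone alternative.

We give no guarantee for general nonconcave capabilities with several inputs per node. Closed-loop invariance further requires feasibility along the trajectory and inputs consistent with Assumption 1, which these fixed-state results do not provide.
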